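# Block Codes, Energy Flow, and a Short Proof of Robust Learning in Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2021, Hillar, Chan, Taubman, and Rolnick proved that, for every $d\ge 1$, Hopfield networks on $n$ nodes can robustly store $2^{\Omega(n^{d/(d+1)})}$ memories and can be trained to do so by minimum energy flow (MEF). Their proof combines random hypergraphs, martingale estimates, and an asymptotic optimization. We give a short proof of both assertions using the block networks of Fiete, Schwab, and Tran. The new observation is that such a network is the unique minimizer of energy flow under a norm bound on the weights. This follows from one use each of the arithmetic–geometric mean and Cauchy–Schwarz inequalities. The argument yields any prescribed robustness index in $(0,1/2]$, including the two values in the original theorem. As a supplement, we show that unconstrained gradient descent reaches index $1/2$ from any starting network.

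**Keywords:** Hopfield networks; minimum energy flow; robust storage; repetition codes

## 1. Introduction

A Hopfield network [1] is a symmetrically coupled system of McCulloch–Pitts neurons [2] whose fixed points serve as memories. Two basic questions are how many memories it can recover from a constant rate of noise, and whether a learning rule can find the parameters that do so.

For the first question, it helps to divide the neurons into disjoint blocks, an idea that goes back at least to Venkatesh [3] (see the account in [4]). Fiete, Schwab, and Tran [5] let each block hold one bit by majority vote. They obtained $2^{\Omega(n/\log n)}$ memories at any fixed noise rate below $1/2$. Chaudhuri and Fiete [6] later obtained $2^{\Omega(n)}$ memories using expander graphs. These constructions do not address training by energy flow.

For the second question, Hillar and Tran [7] showed that minimizing probability flow [8] over the cliques of a graph gives $2^{\Omega(\sqrt n)}$ robust memories. Hillar, Chan, Taubman, and Rolnick [9] (Theorem 2) raised the exponent from $1/2$ to $d/(d+1)$. Their theorem has a storage part (A) and a learning part (B), and theirs is the only earlier proof of both parts that we know. More recently, Murray, Chan, Karhadkar, and Hillar [10] used the convergence theorem of [11] to connect MEF with minimum-norm networks, and bounded the number of samples needed to make a whole orbit of patterns into fixed points.

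We prove both parts of the theorem in [9] with block networks. For storage we use the argument of [5], adding only a movable threshold and a matching upper bound on the index. The simplification we contribute is in the learning part, which reduces to the single chain of inequalities (7).

Section 2 notes two consequences, and Section 3 gives the definitions. The results are stated in Section 4 and proved in Section 5; the entire proof of the main theorem is Section 5.1. Sections 6 and 7 compare it with the original and conclude.

## 2. Applications

### 2.1. Error-Correcting Codes

For every $\epsilon>0$, Theorem 1 gives MEF-trained networks that decode $2^{\Omega(n^{1-\epsilon})}$ codewords in one pass, at any fixed bit-flip probability below $1/2$. The noise rate tolerated in [9] tends to zero with $\epsilon$.

### 2.2. Theory of Learning

The analysis in [9] prescribes which weights vanish and sets all the others equal. Here every weight and threshold is a separate variable, so the connectivity is itself learned from the data.

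## 3. Background

We follow the conventions of [9].

### 3.1. Hopfield Networks

A *network* on $n$ nodes is a pair $w=(W,\theta)$, where $W$ is a real symmetric $n\times n$ matrix with zero diagonal and $\theta\in\mathbb R^n$. Write $W_i$ for the $i$th column of $W$. The *energy* of a state $x\in\{0,1\}^n$ and the *input* to node $i$ are

$$E_x=-\tfrac12x^\top Wx+\theta^\top x,\qquad F_i(x)=\sum_jW_{ij}x_j-\theta_i. \tag{1}$$

Updating node $i$ sets $x_i=1$ if $F_i(x)>0$, and $x_i=0$ otherwise. One *pass* of the dynamics updates every node, either in a fixed order or simultaneously. Our results hold for both versions.

### 3.2. Robust Capacity

To *$p$-corrupt* a state is to flip its bits independently, each with probability $p$. Let $X$ be a set of fixed points. Define $\alpha(X,\epsilon)$ as the supremum of those $p$ for which the dynamics recovers each $x\in X$ from its $p$-corruption with probability at least $1-\epsilon$. A sequence of networks *robustly stores* the sets $X_n$ with *index* $\alpha>0$ if

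$$\lim_{\epsilon\to0^+}\lim_{n\to\infty}\alpha(X_n,\epsilon)=\alpha. \tag{2}$$

The only probabilistic estimate we need is Hoeffding's inequality [12]: if $r$ is binomial with parameters $N$ and $p$, then $\Pr[\,|r-pN|\ge\delta N\,]\le2e^{-2\delta^2N}$ for every $\delta>0$.

### 3.3. Minimum Energy Flow

Let $x^{(i)}$ denote $x$ with bit $i$ flipped. By (1), we have $E_x-E_{x^{(i)}}=(1-2x_i)F_i(x)$.

**Definition 1.** *The energy flow of a network on a training distribution $q$ is*

$$EF(w)=\sum_xq_x\sum_{i=1}^ne^{(E_x-E_{x^{(i)}})/2}=\sum_{i=1}^n\mathbb E\,e^{-(x_i-1/2)F_i(x)}, \tag{3}$$

*where $\mathbb E$ averages over $x$ drawn from $q$. MEF training is the minimization of this convex function.*

Multiplying a network by a positive constant does not change its dynamics. If all training patterns are strict local minima of the energy, however, then $EF$ tends to zero as the constant grows. One must therefore fix a scale in order to speak of a minimizer. The proof in [9] does so by holding the threshold fixed. We bound the norms of the weights in Theorem 1, and impose no normalization in Theorem 2.

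## 4. Results

### 4.1. Block Codes

Fix $0<c<1$ and $0<\alpha\le1/2$, and let $n$ be large enough that $b=\lfloor n^{1-c}\rfloor\ge2$. Split the nodes into $k=\lfloor n^c\rfloor$ *blocks*, each with at least $b$ nodes. Call distinct nodes in the same block *partners*, written $i\sim j$, and let $m_i$ be the number of partners of $i$. Let $X$ be the set of the $2^k$ states that are constant on every block.

Define the network $w^*=(W^*,\theta^*)$ by

$$W^*_{ij}=\begin{cases}1/m_i,&i\sim j,\\0,&\text{otherwise,}\end{cases}\qquad\theta_i^*=\alpha. \tag{4}$$

Thus a node turns on exactly when more than a fraction $\alpha$ of its partners are on.

The training distribution $q$ on $X$ turns the blocks on independently, each with probability $\rho$, where

$$\ln\frac{1-\rho}{\rho}=\alpha-\frac12. \tag{5}$$

We always have $1/2\le\rho<0.63$, and $q$ is uniform when $\alpha=1/2$.

**Theorem 1.** *(A) The networks $w^*$ robustly store the $2^{\lfloor n^c\rfloor}$ states of $X$ with index exactly $\alpha$. Recovery takes one pass.*

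*(B) The network $w^*$ is the unique minimizer of the energy flow on $q$ among all networks with $\|W_i\|_2^2\le1/m_i$ for every $i$.*

The main theorem of [9] is a special case.

**Corollary 1** ([9], Theorem 2)**.** *Let $d\ge1$. (A) There are Hopfield networks on $n$ nodes that robustly store $2^{\Omega(n^{d/(d+1)})}$ memories with index*

$$\alpha_d=\frac1{2^d(d+1)-2d}.$$

*(B) MEF training yields networks that robustly store the same memories with index*

$$\frac{\alpha_d}2=\frac1{2^{d+1}(d+1)-4d}.$$

Indeed, $2^d(d+1)-2d\ge2$, so Theorem 1 applies with $c=d/(d+1)$ and with $\alpha=\alpha_d$ or $\alpha=\alpha_d/2$. The bias in (5) serves only to match these constants exactly. Training uniformly on the memories, as in [9], gives index $1/2$, which is at least as large as both.

### 4.2. Gradient Descent

The next result is not needed for Corollary 1. It shows that robust learning does not depend on the norm bound. Give the space of networks the inner product $\langle w,w'\rangle=\sum_{i,j}W_{ij}W'_{ij}+\sum_i\theta_i\theta_i'$, and consider the iteration

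$$w_{t+1}=w_t-\eta\nabla EF(w_t). \tag{6}$$

This is the symmetrized MEF rule of [9] (Section 3.6), averaged over the training patterns.

**Theorem 2.** *Let $\alpha=1/2$, so that $q$ is uniform on $X$. For every $w_0$ and every sufficiently small $\eta>0$, the iterates (6) converge in direction to $w^*$, and $EF(w_t)\to0$. If for each $n$ training stops at any sufficiently late time, the resulting networks robustly store $X$ with index $1/2$.*

## 5. Proofs

### 5.1. Block Code Theorem

**Proof of Theorem 1(A).** We follow [5]. Fix a memory $x\in X$ and a block of $m+1$ nodes. Let $r$ be the number of bits in this block that currently differ from $x$.

1. *If $r<\alpha m$, every update in the block writes the correct bit.* If that bit is $0$, the node has fewer than $\alpha m$ active partners. If it is $1$, the node has more than $(1-\alpha)m\ge\alpha m$.
2. *If $x=0$ and $r>\alpha m+1$, every update in the block writes the wrong bit.* Here every node has more than $\alpha m$ active partners.

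In each case the updates preserve the hypothesis. So in case 1 a single pass repairs the block, and in case 2 the block is never repaired. Case 1 with $r=0$ shows that $x$ is a fixed point.

Now fix $0<\delta<\alpha/2$, take $n$ so large that $\delta b\ge1$, and $p$-corrupt $x$. By Hoeffding's inequality, every block satisfies $|r-p(m+1)|<\delta(m+1)$, except with total probability at most $2ne^{-2\delta^2b}$. This bound tends to zero and does not depend on $x$ or $p$. Outside the exceptional event, every block satisfies

$$\begin{aligned}r&<(\alpha-\delta)(m+1)\le\alpha m&&\text{if }p\le\alpha-2\delta,\\ r&>(\alpha+\delta)(m+1)\ge\alpha m+1&&\text{if }p\ge\alpha+2\delta.\end{aligned}$$

Hence, for each $\epsilon\in(0,1)$, cases 1 and 2 give $|\alpha(X,\epsilon)-\alpha|\le2\delta$ for all large $n$. Since $\delta$ is arbitrary, the index is $\alpha$. □

**Proof of Theorem 1(B).** We show that $w^*$ minimizes every term of (3) separately. Fix a node $i$. For $x\in X$ we have $F_i(x)=ax_i-h$, where

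$$a=\sum_{j\sim i}W_{ij},\qquad h=\theta_i-\sum_{j\text{ outside the block of }i}W_{ij}x_j.$$

Under $q$, the variable $h$ is independent of $x_i$. The $i$th term of (3) is therefore

$$\mathbb E\left[\rho\,e^{(h-a)/2}+(1-\rho)\,e^{-h/2}\right]\ \ge\ 2\sqrt{\rho(1-\rho)}\,e^{-a/4}\ \ge\ 2\sqrt{\rho(1-\rho)}\,e^{-1/4}. \tag{7}$$

The first step is the arithmetic–geometric mean inequality. By (5), it is an equality exactly when $h=a/2+\alpha-1/2$ for all $x\in X$.

The second step is the Cauchy–Schwarz bound $a\le\sqrt{m_i}\,\|W_i\|_2\le1$. It is an equality exactly when $W_i=W_i^*$, in which case $a=1$ and $h=\theta_i$.

Both equalities thus hold exactly when $W_i=W_i^*$ and $\theta_i=\alpha$. Since $w^*$ obeys the norm bounds, summing over $i$ shows that it is the unique minimizer. □

This completes the proof of Theorem 1, and so of Corollary 1.

### 5.2. Gradient Descent Theorem

Splitting the iterates along their limiting direction is an idea from [11]. In our setting the flow factors exactly along that direction, which allows a direct proof.

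**Proof of Theorem 2.** For $x\in X$ and a node $i$, define the vector $\phi_{x,i}$ in the space of networks by $\langle\phi_{x,i},w\rangle=(x_i-\frac12)F_i(x)$ for all $w$. Then $EF(w)=\sum_i\mathbb E\,e^{-\langle\phi_{x,i},w\rangle}$.

Put $u=4w^*$. The network $w^*$ has $F_i(x)=x_i-\frac12$ on $X$, so $\langle\phi_{x,i},u\rangle=1$ for all $x$ and $i$. Consequently,

$$EF(w+su)=e^{-s}EF(w),\qquad\langle\nabla EF(w),u\rangle=-EF(w). \tag{8}$$

Also, $\langle\mathbb E\,\phi_{x,i},w\rangle=\frac14\sum_{j\sim i}W_{ij}$ and $\langle\phi_{0,i},w\rangle=\theta_i/2$. Hence

$$u=\sum_i\left(\frac{16}{m_i}\,\mathbb E\,\phi_{x,i}+4\phi_{0,i}\right), \tag{9}$$

a combination in which every $\phi_{x,i}$ has a positive coefficient.

Write $w_t=s_tu+v_t$ with $v_t\perp u$, and set $L_t=EF(w_t)$. Let $g_t$ be the component of $\nabla EF(w_t)$ orthogonal to $u$. By (6) and (8),

$$s_{t+1}=s_t+\eta L_t/\|u\|^2,\qquad v_{t+1}=v_t-\eta g_t. \tag{10}$$

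Let $R=\max\|\phi_{x,i}\|$, so that $\|g_t\|\le RL_t$, and take $\eta\le1/(R^2L_0)$. Suppose that $L_t\le L_0$. Then $|\eta\langle\phi_{x,i},g_t\rangle|\le1$, and the bound $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$EF(w_t-\eta g_t)\le L_t-\eta\|g_t\|^2+\eta^2R^2L_t\|g_t\|^2\le L_t.$$

By (8) and (10), it follows that $EF(v_{t+1})\le EF(v_t)$ and $L_{t+1}\le L_t$. By induction, both inequalities hold for all $t$.

Since $EF(v_t)$ is bounded, each sequence $\langle\phi_{x,i},v_t\rangle$ is bounded below. By (9), a positive combination of all these sequences equals $\langle u,v_t\rangle=0$, so each is also bounded above. As $v_t-v_0$ lies in the span of the $\phi_{x,i}$, the sequence $v_t$ is bounded.

The increasing sequence $s_t$ tends to infinity. Otherwise $w_t$ would be bounded, so $L_t$ would stay away from zero, and (10) would make $s_t$ unbounded after all. Therefore $w_t/s_t\to u$ and $L_t=e^{-s_t}EF(v_t)\to0$.

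There are finitely many states and nodes. So for all large $t$, every input that is nonzero under $w^*$ has the same sign under $w_t$. Cases 1 and 2 of Section 5.1 involve only nonzero inputs, and the proof of Theorem 1(A) applies unchanged to $w_t$. □

## 6. Discussion

The proof in [9] selects a class of typical hypergraphs by three martingale estimates and derives storage inequalities for that class. It then locates the minimum of a two-parameter flow asymptotically and checks the storage inequalities there. With blocks, every memory supplies exactly the same margin at every node. No typical class is needed, and the minimization becomes exact even with all parameters free. The first step of (7) is the familiar minimization of an exponential loss in boosting [13].

The learning statement does not follow merely from [5] and the fact that small energy flow forces fixed points. For example, suppose the blocks have even size. Pair off the nodes within each block, give each pair weight $\lambda$, and set all other weights to zero and all thresholds to $\lambda/2$. This network fixes $X$, and its flow $ne^{-\lambda/4}$ is arbitrarily small. Yet it never repairs a pair whose two bits are both flipped, and at any fixed noise rate such a pair occurs with probability tending to one. The equality case of Cauchy–Schwarz in (7) excludes such networks by spreading the weight over the whole block.

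The theorem in [9] asserts that certain networks exist, and our networks differ from the ones used there. We therefore do not recover by-products of the hypergraph construction, such as the reconstruction of a graph from its corrupted triangles.

## 7. Conclusions

Robust storage of $2^{\Omega(n^{d/(d+1)})}$ memories, together with its attainment by MEF, follows from a binomial tail bound and two elementary inequalities. The same proof raises the robustness index of the trained networks to $1/2$ for every $d$.

## References

1. Hopfield, J.J. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA* **1982**, *79*, 2554–2558.
2. McCulloch, W.; Pitts, W. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.* **1943**, *5*, 115–133.
3. Venkatesh, S.S. Connectivity versus capacity in the Hebb rule. In *Theoretical Advances in Neural Computation and Learning*; Roychowdhury, V., Siu, K.-Y., Orlitsky, A., Eds.; Kluwer: Boston, MA, USA, 1994.
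4. Karbasi, A.; Salavati, A.H.; Shokrollahi, A. Coupled neural associative memories. *arXiv* **2013**, arXiv:1301.1555.
5. Fiete, I.; Schwab, D.J.; Tran, N.M. A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding. *arXiv* **2014**, arXiv:1407.6029.
6. Chaudhuri, R.; Fiete, I. Associative content-addressable networks with exponentially many robust stable states. *arXiv* **2017**, arXiv:1704.02019.
7. Hillar, C.J.; Tran, N.M. Robust exponential memory in Hopfield networks. *J. Math. Neurosci.* **2018**, *8*, 1.
8. Sohl-Dickstein, J.; Battaglino, P.B.; DeWeese, M.R. New method for parameter estimation in probabilistic models: Minimum probability flow. *Phys. Rev. Lett.* **2011**, *107*, 220601.
9. Hillar, C.; Chan, T.; Taubman, R.; Rolnick, D. Hidden hypergraphs, error-correcting codes, and critical learning in Hopfield networks. *Entropy* **2021**, *23*, 1494.
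10. Murray, M.; Chan, T.; Karhadkar, K.; Hillar, C.J. Implicit bias and invariance: How Hopfield networks efficiently learn graph orbits. *arXiv* **2025**, arXiv:2512.14338.
11. Soudry, D.; Hoffer, E.; Nacson, M.S.; Gunasekar, S.; Srebro, N. The implicit bias of gradient descent on separable data. *J. Mach. Learn. Res.* **2018**, *19*, 1–57.
12. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
13. Friedman, J.; Hastie, T.; Tibshirani, R. Additive logistic regression: A statistical view of boosting. *Ann. Stat.* **2000**, *28*, 337–407.
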